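\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hl}{\widehat{\ell}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Outlier-Robust Regression by Reweighted Least Squares}
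\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Klivans, Kothari and Meka: least-squares regression over a certifiably hypercontractive distribution can be solved in polynomial time even if an adversary corrupts both examples and labels. The proof covers every even moment order $k\ge4$, labels that follow no linear model, and covariance matrices of any condition number.

The algorithm alternates between a semidefinite program for sample weights and a damped least-squares step. Its analysis consists of the triangle inequality, H\"older's inequality and a telescoping sum. One variance computation passes from the sample to the distribution. No pseudo-distributions, filtering arguments or uniform convergence theorems are needed.
\end{abstract}

\section{Introduction}

Since the work of \cite{DKKLMS16,LRV16}, many high-dimensional estimation problems have been solved efficiently in the presence of adversarial outliers. For least-squares regression, Klivans, Kothari and Meka \cite{KKM18} proved a particularly general result, which assumes neither a model for the labels nor a bound on the condition number of the examples. They relax a non-convex program to the sum-of-squares (SoS) hierarchy, derive an error bound inside the SoS proof system, and round a pseudo-distribution. In this paper we prove their theorem by analyzing a variant of reweighted least squares. The only non-elementary tool is the ellipsoid method, which solves our semidefinite programs.

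\subsection{Outlier-Robust Regression}

For a distribution $\cD$ on $\R^d\times\R$ and $\ell\in\R^d$, write $\err_\cD(\ell)=\E_\cD(y-\ip{\ell,x})^2$. We want to make this error nearly as small as possible, given data of the following kind.

\begin{definition}[$\eta$-corruption]
Let $X$ consist of $n$ independent draws from $\cD$. An \emph{$\eta$-corruption} of $X$ is any list $U$ obtained by replacing at most $\eta n$ of its points. The replacements may depend on all of $X$.
\end{definition}

\subsection{Statement of Results}

The assumption on the examples is that the inequality $\E\ip{x,v}^k\le(C\,\E\ip{x,v}^2)^{k/2}$ holds \emph{certifiably}: the difference of its two sides is a sum of squares of polynomials in $v$. For $k=4$ the result reads as follows.

\begin{theorem}[Informal]
Suppose that $\cD$ has bounded labels and satisfies this assumption with $k=4$, and that its best linear predictor $\ell^*$ has polynomial bit complexity. Let $\eta\le c/C^2$, where $c>0$ is an absolute constant. From an $\eta$-corrupted sample of polynomial size, one can compute in polynomial time a vector $\hl$ that, with probability $1-\eps$, satisfies
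\[
\err_\cD(\hl)\le\bigl(1+O(C\sqrt\eta)\bigr)\,\err_\cD(\ell^*)+O(\sqrt\eta)\bigl(\E_\cD(y-\ip{\ell^*,x})^4\bigr)^{1/2}+\eps .
\]
\end{theorem}

Theorem~\ref{thm:main} is the formal statement for all even $k\ge4$. It implies the main theorem of \cite[Theorem 5.1]{KKM18} and is slightly stronger: the predictions need not be clipped, and the second error term has no factor of $C$. As in \cite{KKM18}, the algorithm is told neither $C$ nor the noise level.

\subsection{Our Approach}

\paragraph{Part One: Comparing two weightings.}
Give each observed point a weight in $[0,1]$, keeping almost all of the total weight. One such weighting, $g$, selects clean points only. Any other weighting $w$ differs from $g$ on little mass. By H\"older's inequality, the two assign nearly the same squared loss to any $\ell$ whose residuals have a small $k$-th moment under both.

\paragraph{Part Two: A convex program for the weights.}
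It is natural to require that $w$ be hypercontractive, but this condition is not convex in $w$. Suppose instead that we hold a matrix $H$ that dominates the second moment matrix of the clean points, however loosely. We require that the $k$-th moment of $\ip{x,v}$ under $w$ be certifiably at most a multiple of $(v^\top Hv)^{k/2}$. This is a semidefinite constraint on $w$, and $g$ satisfies it. Subject to it, we minimize the $k$-th moment of the residuals of our current guess $\ell_t$. The weighted loss then approximates the clean loss at every $\ell$, with an error that grows like $\frac18(\ell-\ell_t)^\top H(\ell-\ell_t)$.

\paragraph{Part Three: Adding the error back.}
Add this quadratic error term to the weighted loss. Up to an additive constant, the sum is an upper bound on the clean loss. Its quadratic part is therefore a valid choice for the next $H$, and its minimizer is our next guess. The influence of the starting point halves in each round, so we can start from the second moment matrix of the whole corrupted sample.

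\subsection{Related Work}

The proof in \cite{KKM18}, presented also in Schramm's notes \cite{Sch22}, treats the weights and the regression vector together as indeterminates. Every step of the error analysis must then be an SoS derivation. In our proof they are ordinary numbers. Sums of squares serve only to check that the clean weights are feasible, and the labels never enter a certificate.

The simplest alternative we know is due to Zhu, Jiao and Steinhardt \cite{ZJS22}; see also \cite{Ste21}. Working with fourth moments, they control two non-convex functionals of the weights, one for hypercontractivity and one for the noise. They construct a quasi-gradient for each, using pseudo-expectations for the first, and analyze a low-regret filter. The passage to finite samples is supplied by a separate paper. That work and the SoS algorithm of Bakshi and Prasad \cite{BP21} achieve a better dependence on $\eta$ than \cite{KKM18}. We do not reprove those improvements.

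Our ingredients have clear precedents. The H\"older argument of Part One is the first step of \cite[Lemma 3.2]{KKM18} and is a form of resilience \cite{SCV18}. Convex programs over weights appear in \cite{DKKLMS16}. Certified moment bounds, and their transfer to a sample through the moment tensor, come from \cite{KSS18,HL18}. Cheng, Diakonikolas, Ge and Woodruff \cite{CDGW19} repeatedly tighten an upper bound on a Gaussian covariance, and credit Kane with a similar step; our update of $H$ follows that idea. Alternating between reweighting and least squares is analyzed for clean examples by Bhatia, Jain and Kar \cite{BJK15} and, with a semidefinite program for the weights, by Chen, Koehler, Moitra and Yau \cite{CKMY21}. For corrupted examples, related alternations are analyzed in \cite{PJL20,JLST21}, assuming a known or well-conditioned covariance. The telescoping sum is the standard one for proximal methods \cite{CT93}. Our contribution is Lemma~\ref{lem:round}, in which a single proximal step updates both the covariance bound and the regression vector, and one inequality analyzes both.

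\section{Preliminaries and Notation}

\subsection{Notation}

Throughout, $k\ge4$ is a fixed even integer. For polynomials, $P\preceq P'$ means that $P'-P$ is a sum of squares. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. We write $\norm{\cdot}$ for the Euclidean norm of a vector or tensor, and $\norm v_A^2=v^\top Av$.

The points of the corrupted sample $U$ are $(x_i,y_i)$, $i\in[n]$. The residual of $\ell$ is the function $r_\ell(x,y)=y-\ip{\ell,x}$. For $w\in[0,1]^n$ and a function $f$ of $(x,y)$, let
\[
\E_wf=\frac1n\sum_{i=1}^n w_if(x_i,y_i),\qquad
\norm f_{k,w}=(\E_wf^k)^{1/k},\qquad
\err_w(\ell)=\E_wr_\ell^2,\qquad
\Sigma_w=\E_wxx^\top .
\]
The weightings that discard at most an $\alpha$ fraction of the sample form the set
\[
W_\alpha=\Bigl\{w\in[0,1]^n:\ \sum_iw_i\ge(1-\alpha)n\Bigr\}.
\]

\subsection{Distribution Families}

\begin{definition}[Certifiable hypercontractivity]
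Let $C\ge1$. A random vector $x\in\R^d$ with $\Sigma=\E xx^\top$ is \emph{$(C,k)$-certifiably hypercontractive} if, as polynomials in $v$,
\[
\E\ip{x,v}^k\preceq\bigl(C\norm v_\Sigma^2\bigr)^{k/2}.
\]
\end{definition}

This is the highest-order inequality in \cite[Definition 2.1]{KKM18}, with $C=C(k/2)$. We do not need the lower-order ones. By Jensen's inequality, $C\ge1$ is automatic unless $x=0$ almost surely. The vector $x$ need not be centered and $\Sigma$ may be singular. In particular, $x$ may be a vector of monomials, as in polynomial regression.

\section{Comparing Weighted Losses}

On any probability space, if $0\le u\le1$ and $\E u\le\alpha$, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[uf^2]\le\alpha^{1-2/k}\bigl(\E[uf^k]\bigr)^{2/k}.
\end{equation}

\begin{lemma}[Comparison of weightings]\label{lem:compare}
For all $w,g\in W_\alpha$ and all $\ell\in\R^d$,
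\[
|\err_w(\ell)-\err_g(\ell)|\le\alpha^{1-2/k}\max\bigl\{\norm{r_\ell}_{k,w}^2,\ \norm{r_\ell}_{k,g}^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $u_i=\max\{w_i-g_i,0\}$. Since $u\le1-g$, the average of $u$ is at most $\alpha$. Since $u\le w$, \eqref{eq:holder} gives $\err_w(\ell)-\err_g(\ell)\le\E_ur_\ell^2\le\alpha^{1-2/k}\norm{r_\ell}_{k,w}^2$. Now exchange $w$ and $g$.
\end{proof}

\section{Sums of Squares}

Let $m(v)$ be the vector of monomials of degree $k/2$ in $v$. A form of degree $k$ is a sum of squares exactly when it equals $m(v)^\top Zm(v)$ for some $Z\succeq0$. Being a sum of squares is thus a semidefinite constraint on the coefficients. It is preserved by taking expectations and by linear substitutions. We need two further observations.

\begin{fact}\label{fact:sos}
\textup{(a)} If $0\preceq A\preceq A'$, then $\norm v_A^k\preceq\norm v_{A'}^k$.

\textup{(b)} If $\Delta$ is a symmetric tensor of order $k$, then $\ip{\Delta,v^{\otimes k}}\preceq\norm\Delta\,\norm v^k$.
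\end{fact}

\begin{proof}
For (a), expand $(\norm v_A^2+\norm v_{A'-A}^2)^{k/2}$. One term is $\norm v_A^k$, and the others are products of sums of squares. For (b), view $\Delta$ as a symmetric matrix acting on $v^{\otimes k/2}$. Its eigenvalues are at most its Frobenius norm $\norm\Delta$.
\end{proof}

\section{Algorithm}

\subsection{Robust Least Squares Regression}

Let $\ell_M$ denote the function $x\mapsto\ip{\ell,x}$ with its values clipped to $[-M,M]$.

\begin{theorem}\label{thm:main}
Let $\cD$ be a distribution on $\R^d\times[-M,M]$ whose marginal on $\R^d$ is $(C,k)$-certifiably hypercontractive, and let $C\eta^{1-2/k}\le0.009$. Let $\ell^*$ minimize $\err_\cD$ among vectors of bit complexity at most $B$, and put
\[
\opt_B=\err_\cD(\ell^*),\qquad\sigma=\bigl(\E_\cD(y-\ip{\ell^*,x})^k\bigr)^{1/k}.
\]
Let $\eps\in(0,1)$, and let $X$ be an i.i.d.\ sample from $\cD$ of size $n\ge n_0=\mathrm{poly}(d^k,B,M,C,1/\eps)$. With probability at least $1-\eps$ over $X$, the following holds for every $\eta$-corruption $U$ of $X$. Given $U$ and $\eta$, Algorithm~\ref{alg:main} runs in polynomial time and returns $\hl\in\R^d$ with
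\[
\err_\cD(\hl_M)\le\err_\cD(\hl)<\bigl(1+28\,C\eta^{1-2/k}\bigr)\opt_B+35\,\eta^{1-2/k}\sigma^2+\eps .
\]
\end{theorem}

\begin{remark}
We have made explicit two things that are implicit in \cite[Theorem 5.1]{KKM18}. The bound on $C\eta^{1-2/k}$ is the hypothesis of their Lemma 5.6, with the same constant. The dependence of $n_0$ on $C$ is absorbed into the $O(\cdot)$ notation in the proof of their Lemma 5.4. As $C\le1/\eta$, it can be replaced by a dependence on $1/\eta$, as in their Theorem 1.3. Running time is measured in the bit length of the input, which consists of rational numbers.
\end{remark}

The algorithm discards slightly more than an $\eta$ fraction of the sample, to allow for clean points of very large norm. Set
\[
\gamma=1/\lfloor n^{1/4}\rfloor,\qquad\alpha=\eta+3\gamma,\qquad\rho=\alpha^{1-2/k}.
\]
For a matrix $H\succeq0$, define
\[
\cP(H)=\Bigl\{w\in W_\alpha:\ \E_w\ip{x,v}^k\preceq\Bigl(\frac{\norm v_H^2}{24\rho}\Bigr)^{k/2}\Bigr\}.
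\]
Minimizing a linear function of $w$ over $\cP(H)$ is a semidefinite program.

\begin{mdframed}
\begin{algo}[Damped reweighted least squares]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] $\eta$ and $U=((x_1,y_1),\dots,(x_n,y_n))$.
\item[Operation:] Set $\ell_0=0$, $H_0=I+\frac1n\sum_ix_ix_i^\top$ and $T=n+\lceil\log_2\tr H_0\rceil$.

For $t=0,\dots,T-1$:
\begin{enumerate}
\item Find $w\in\cP(H_t)$ minimizing $\E_wr_{\ell_t}^k$.
\item Set $\ell_{t+1}=\argmin_\ell\bigl\{\err_w(\ell)+\frac18\norm{\ell-\ell_t}_{H_t}^2\bigr\}$ and $H_{t+1}=\Sigma_w+\frac18H_t$.
\end{enumerate}
\item[Output:] $\hl=\sum_{t=1}^T2^t\ell_t\big/\sum_{t=1}^T2^t$.
\end{description}
\end{algo}
\end{mdframed}

Since $H_t\succeq8^{-t}I$, the minimizer in Step 2 is unique. If Step 1 ever fails, the algorithm outputs $0$.

\subsection{Analysis of the Algorithm}

Call a weighting $g$ \emph{good} if
\begin{equation}\label{eq:good}
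g\in W_{\alpha-\gamma}\qquad\text{and}\qquad\E_g\ip{x,v}^k\preceq\frac12\Bigl(\frac{\norm v_{\Sigma_g}^2}{24\rho}\Bigr)^{k/2}.
\end{equation}
The spare $\gamma$ and the factor $\frac12$ only leave room for numerical error. The theorem follows from two lemmas. The first is deterministic, and says that the algorithm nearly minimizes the loss under every good weighting.

\begin{lemma}[Optimization error]\label{lem:opt}
Let $g$ be good, let $\ell^*\in\R^d$ be arbitrary, and put $s=\norm{r_{\ell^*}}_{k,g}+1/n$. Then
\[
\err_g(\hl)\le\err_g(\ell^*)+6\rho s^2+2^{-n}\norm{\ell^*}^2 .
\]
\end{lemma}

The second supplies a good weighting whose loss is close to the true loss. Write $\Sigma=\E_\cD xx^\top$.

\begin{lemma}[Generalization error]\label{lem:gen}
In the setting of Theorem~\ref{thm:main}, suppose $C\rho\le0.01$. With probability at least $1-(d+2)^kn^{-1/4}$ over $X$, every $\eta$-corruption of $X$ has a good weighting $g$ such that $\E_gr_{\ell^*}^k\le2\sigma^k$ and
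\begin{equation}\label{eq:gen}
|\err_g(\ell)-\err_\cD(\ell)|\le6\rho\bigl(C\norm{\ell-\ell^*}_\Sigma^2+\sigma^2\bigr)\qquad\text{for all }\ell\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\rho\le\eta^{1-2/k}+5n^{-1/8}$, so $C\rho\le0.01$ once $n\ge(5000\,C)^8$. Take $g$ from Lemma~\ref{lem:gen}. Then $s^2\le3\sigma^2+2/n^2$ in Lemma~\ref{lem:opt}. Write $e=\err_\cD(\hl)$. Since $\ip{\hl-\ell^*,x}=r_{\ell^*}-r_{\hl}$, we have $\norm{\hl-\ell^*}_\Sigma^2\le2e+2\,\opt_B$. Combining Lemma~\ref{lem:opt} with \eqref{eq:gen} at $\hl$ and at $\ell^*$ gives
\[
e\le\opt_B+12C\rho\,(e+\opt_B)+30\rho\sigma^2+\beta,\qquad\text{where }\beta=12n^{-2}+2^{-n}\norm{\ell^*}^2 .
\]
As $12C\rho\le0.12$, this rearranges to
\[
e\le(1+28C\rho)\,\opt_B+35\rho\sigma^2+2\beta .
\]
Comparison with the zero vector gives $\opt_B\le M^2$. Hence $\norm{\ell^*}_\Sigma\le2M$, and $\sigma\le3\sqrt C\,M$ by hypercontractivity. Replacing $\rho$ by $\eta^{1-2/k}$ therefore costs $O(CM^2n^{-1/8})$. Also $\norm{\ell^*}^2\le d\,4^B$. So the stated error and probability bounds hold with
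\[
n_0=O\bigl((d+2)^{4k}\eps^{-4}+C^8(1+M^2)^8\eps^{-8}+B\bigr).
\]
Clipping cannot increase the error, because $|y|\le M$. The algorithm solves polynomially many semidefinite programs and linear systems; Appendix~\ref{app:bits} checks their bit complexity.
\end{proof}

\subsubsection{Bounding the Optimization Error}

Fix $g$, $\ell^*$ and $s$ as in Lemma~\ref{lem:opt}, and let $Q_t(\ell)=\norm{\ell-\ell_t}_{H_t}^2$.

\begin{lemma}[One round]\label{lem:round}
If $H_t\succeq\Sigma_g$, then $H_{t+1}\succeq\Sigma_g$ and
\begin{equation}\label{eq:round}
\err_g(\ell_{t+1})-\err_g(\ell^*)-6\rho s^2\le\tfrac12Q_t(\ell^*)-Q_{t+1}(\ell^*).
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:sos}(a), $g\in\cP(H_t)$. So Step 1 finds $w$ with
\begin{equation}\label{eq:solver}
w\in\cP(H_t)\qquad\text{and}\qquad\norm{r_{\ell_t}}_{k,w}\le\norm{r_{\ell_t}}_{k,g}+1/n,
\end{equation}
where the term $1/n$ allows for inexact minimization. Let $u$ be either $w$ or $g$. Evaluating the constraint of $\cP(H_t)$ at $v=\ell-\ell_t$ gives $\norm{r_\ell-r_{\ell_t}}_{k,u}^2\le Q_t(\ell)/(24\rho)$ for every $\ell$. By \eqref{eq:solver} and two uses of the triangle inequality,
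\[
\norm{r_\ell}_{k,u}\le\norm{r_{\ell_t}}_{k,g}+\frac1n+\sqrt{\frac{Q_t(\ell)}{24\rho}}
\le s+\sqrt{\frac{Q_t(\ell^*)}{24\rho}}+\sqrt{\frac{Q_t(\ell)}{24\rho}} .
\]
Lemma~\ref{lem:compare} and the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ now give
\[
|\err_w(\ell)-\err_g(\ell)|\le3\rho s^2+\tfrac18Q_t(\ell^*)+\tfrac18Q_t(\ell)\qquad\text{for all }\ell .
\]
Therefore the function $F=\err_w+\frac18Q_t$ minimized in Step 2 satisfies
\begin{align}
F(\ell)&\ge\err_g(\ell)-3\rho s^2-\tfrac18Q_t(\ell^*)\qquad\text{for all }\ell,\label{eq:lower}\\
F(\ell^*)&\le\err_g(\ell^*)+3\rho s^2+\tfrac38Q_t(\ell^*).\label{eq:upper}
\end{align}
By \eqref{eq:lower}, the quadratic polynomial $F-\err_g$ is bounded below. So its quadratic part, $H_{t+1}-\Sigma_g$, is positive semidefinite. Finally, $F$ has minimizer $\ell_{t+1}$ and quadratic part $H_{t+1}$, so $F(\ell^*)-F(\ell_{t+1})=Q_{t+1}(\ell^*)$. Subtracting \eqref{eq:lower} at $\ell=\ell_{t+1}$ from \eqref{eq:upper} gives \eqref{eq:round}.
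\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Since $H_0\succeq\Sigma_g$, \eqref{eq:round} holds in every round. Multiply it by $2^{t+1}$ and sum over $t$. The right side telescopes, leaving
\[
\sum_{t=1}^T2^t\bigl(\err_g(\ell_t)-\err_g(\ell^*)-6\rho s^2\bigr)\le Q_0(\ell^*)\le\norm{\ell^*}^2\tr H_0 .
\]
Divide by $\sum_{t=1}^T2^t\ge2^n\tr H_0$ and use the convexity of $\err_g$.
\end{proof}

\subsubsection{Bounding the Generalization Error}

All the claims of Lemma~\ref{lem:gen} follow from the concentration of one truncated moment tensor.

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Write $\E_X$ for the average over the uncorrupted sample. For $(x,y)\sim\cD$, let
\[
z=\bigl(1,\ (C\Sigma)^{-1/2}x,\ \sigma^{-1}r_{\ell^*}\bigr)\in\R^{d+2}.
\]
If $\Sigma$ is singular or $\sigma=0$, use pseudo-inverses. This loses nothing: almost surely $x$ lies in the range of $\Sigma$, and $r_{\ell^*}=0$ if $\sigma=0$. Each coordinate of $z$ has $k$-th moment at most $1$, so $\E_\cD\norm z^k\le K:=(d+2)^{k/2}$. Let $\chi$ be the indicator of the event $\norm z^k\le K/\gamma$. By Markov's inequality, $\E_\cD\chi\ge1-\gamma$.

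The tensor $\Delta=\E_X[\chi z^{\otimes k}]-\E_\cD[\chi z^{\otimes k}]$ is an average of $n$ independent centered terms, so
\[
\E\norm\Delta^2\le\frac1n\,\E_\cD\bigl[\chi\norm z^{2k}\bigr]\le\frac{K^2}{\gamma n}.
\]
Thus $\norm\Delta\le\gamma$ except with probability $K^2/(\gamma^3n)\le(d+2)^kn^{-1/4}$. Assume from now on that this event, which depends only on $X$, holds. The first coordinate of $z$ is $1$, so pairing $\Delta$ with $a^{\otimes j}\otimes e_1^{\otimes(k-j)}$ gives
\begin{equation}\label{eq:moments}
\bigl|\E_X[\chi\ip{a,z}^j]-\E_\cD[\chi\ip{a,z}^j]\bigr|\le\gamma\norm a^j\qquad\text{for all }a\in\R^{d+2},\ 0\le j\le k .
\end{equation}
Let $g_i=1$ if the $i$-th point was left unaltered and has $\chi=1$, and let $g_i=0$ otherwise. The case $j=0$ of \eqref{eq:moments} gives $g\in W_{\eta+2\gamma}=W_{\alpha-\gamma}$. The case $j=k$ with $a=(0,0,\sigma)$ gives $\E_gr_{\ell^*}^k\le2\sigma^k$.

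\emph{The loss.} Given $\ell$, we have $r_\ell=\ip{a,z}$ for $a=(0,(C\Sigma)^{1/2}(\ell^*-\ell),\sigma)$, and $\norm a^2=C\norm{\ell-\ell^*}_\Sigma^2+\sigma^2$. By the triangle inequality and hypercontractivity,
\[
(\E_\cD r_\ell^k)^{2/k}\le\bigl(\sqrt C\,\norm{\ell-\ell^*}_\Sigma+\sigma\bigr)^2\le2\norm a^2 .
\]
By \eqref{eq:moments} with $j=k$, it follows that $(\E_X[\chi r_\ell^k])^{2/k}\le3\norm a^2$. Now decompose
\[
\err_\cD(\ell)-\err_g(\ell)=\E_\cD[(1-\chi)r_\ell^2]+\bigl(\E_\cD[\chi r_\ell^2]-\E_X[\chi r_\ell^2]\bigr)+\E_X[(\chi-g)r_\ell^2].
\]
The first term lies in $[0,2\rho\norm a^2]$ by \eqref{eq:holder}. The second has absolute value at most $\gamma\norm a^2\le\rho\norm a^2$ by \eqref{eq:moments}. The third lies in $[0,3\rho\norm a^2]$ by \eqref{eq:holder}, because $0\le\chi-g\le\chi$ and $\E_X[\chi-g]\le\eta$. This proves \eqref{eq:gen}.

\emph{The certificate.} Comparing quadratic parts in \eqref{eq:gen} gives $\Sigma_g\succeq(1-6C\rho)\Sigma\succeq0.94\,\Sigma$, and hence $C\Sigma\preceq\Sigma_g/(94\rho)$. Put $a=(0,(C\Sigma)^{1/2}v,0)$, so that $\ip{a,z}=\ip{x,v}$. Certifiable hypercontractivity and Fact~\ref{fact:sos} give
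\[
\E_g\ip{x,v}^k\preceq\E_X[\chi\ip{x,v}^k]\preceq\E_\cD\ip{x,v}^k+\ip{\Delta,a^{\otimes k}}
\preceq2\bigl(C\norm v_\Sigma^2\bigr)^{k/2}\preceq2\Bigl(\frac{\norm v_{\Sigma_g}^2}{94\rho}\Bigr)^{k/2}.
\]
Since $(94/24)^{k/2}\ge4$, the weighting $g$ is good.
\end{proof}

\appendix
\section{Bit Complexity}\label{app:bits}

The analysis uses Step 1 only through \eqref{eq:solver}. Here we check that \eqref{eq:solver} can be achieved in polynomial time whenever $g$ is good and $H_t\succeq\Sigma_g$. Below, ``poly'' means $N^{O(k)}$, where $N$ is the bit length of the input.

\begin{fact}[Ellipsoid method, {\cite[Chapters 3 and 4]{GLS88}}]
Let $\mathcal K\subseteq\R^q$ be a closed convex set with an exact polynomial-time separation oracle. Suppose that $\mathcal K$ lies within distance $2^L$ of the origin and contains a ball of radius $2^{-L}$, whose center need not be known. Given $L$ and a rational linear objective, one can find a rational point of $\mathcal K$ whose value is within $2^{-L}$ of the minimum, in time polynomial in $q$, $L$ and the length of the objective.
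\end{fact}

\paragraph{The program.}
Let $\mathcal K$ consist of the pairs $(w,Z)$ with $w\in W_{\alpha-\gamma/2}$, $Z\succeq0$ and
\begin{equation}\label{eq:gram}
\E_w\ip{x,v}^k+m(v)^\top Zm(v)=\bigl(\norm v_{H_t}^2/(24\rho)\bigr)^{k/2}\qquad\text{identically in }v.
\end{equation}
These are rational linear equations, because $\rho^{k/2}=\alpha^{k/2-1}$. We work inside their solution space. Gaussian elimination provides both coordinates for that space and an exact separation oracle.

For the outer radius, average \eqref{eq:gram} over a standard Gaussian $v$. This gives $\tr(Z\Gamma)\le2^{\mathrm{poly}}$, where $\Gamma=\E\,m(v)m(v)^\top$. The matrix $\Gamma$ is positive definite, with integer entries at most $k^k$. Its determinant is at least $1$, so its least eigenvalue is at least $2^{-\mathrm{poly}}$. Thus $\tr Z\le2^{\mathrm{poly}}$.

For the inner radius, \eqref{eq:good}, Fact~\ref{fact:sos}(a) and $H_t\succeq8^{-t}I$ give
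\[
\bigl(\norm v_{H_t}^2/(24\rho)\bigr)^{k/2}-\E_g\ip{x,v}^k\succeq\lambda\norm v^k,\qquad\lambda=\tfrac12(24\rho\cdot8^t)^{-k/2}\ge2^{-\mathrm{poly}}.
\]
By the multinomial theorem, $\norm v^k=m(v)^\top Dm(v)$ for a diagonal matrix $D\succeq I$. Hence $(g,Z)\in\mathcal K$ for some $Z\succeq\lambda I$. Move $g$ a distance $2^{-\mathrm{poly}}$ towards $(\frac12,\dots,\frac12)$ and adjust $Z$ to preserve \eqref{eq:gram}. Every inequality defining $\mathcal K$ then holds with slack $2^{-\mathrm{poly}}$, which gives the required ball.

\paragraph{Rounding.}
Minimize $\E_wr_{\ell_t}^k$ over $\mathcal K$ to within $n^{-k}$, and round each $w_i$ down to a multiple of $\gamma/2$. Rounding leaves $w$ in $W_\alpha$, preserves the sum-of-squares constraint, and does not increase the objective. Taking $k$-th roots gives \eqref{eq:solver}.

Finally, with $b_t=H_t\ell_t$, Step 2 reads
\[
H_{t+1}=\Sigma_w+\tfrac18H_t,\qquad b_{t+1}=\E_w[yx]+\tfrac18b_t .
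\]
The rounded weights have the same denominator in every round. So $H_t$, $b_t$ and $\ell_t=H_t^{-1}b_t$ have polynomial bit length throughout all $T$ rounds.

\end{document}
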